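# Tight Adaptivity–Dimensionality Trade-offs for Zeroth-Order Optimisation over Cross-Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

For two-point bandit convex optimisation of $\ell_1$-Lipschitz losses over the cross-polytope, Shao (2024) lowered the regret from $\mathcal O(\sqrt{dT\log d})$ to $\mathcal O(\sqrt{dT})$ by reshaping the distribution of the query directions in every round. We determine how much of this gain survives if the directions are planned in only $B$ stages, while the query locations and stage boundaries remain fully adaptive. For large $d$, $T\ge d\log^4d$ and every $B$, the minimax regret is $\Theta\big(\sqrt{dT(1+B^{-1}\log d)}\big)$. The lower bound holds even for i.i.d. losses and the error of the final point, a task that needs only $\mathcal O(\log^*d)$ stages when the losses are linear.

For nonconvex objectives with Lipschitz constant $L$ and initial gap $m\delta\epsilon$, finding a $(\delta,\epsilon)$-stationary point in the same geometry takes $\Theta\big(\frac{mdL^2}{\epsilon^2}(1+\frac{\log d}{1+B/m})\big)$ rounds. Here we assume that $d$ is large, $C\le m\le d^{1/10}$ and $\epsilon\le cL/\log^2d$, for absolute constants $c,C$. Both lower bounds cover all randomised $B$-stage algorithms with bounded queries.

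## 1. Introduction

In optimisation with two-point feedback (Agarwal et al., 2010), an algorithm sees two values of each loss function. We study losses that are Lipschitz w.r.t. $\|\cdot\|_1$ and decision sets inside a cross-polytope. Duchi et al. (2015) gave a lower bound of order $\sqrt{dT/\log d}$ for this geometry. On the simplex, Shamir (2017) obtained regret $\mathcal O(\sqrt{dT}\log d)$ and Akhavan et al. (2022) obtained $\mathcal O(\sqrt{dT\log d})$. Shao (2024) reached $\mathcal O(\sqrt{dT})$ and carried the technique over to nonconvex objectives.

The earlier algorithms draw the direction between the two query points from a fixed distribution. Shao draws it from an $\ell_1$-ellipsoid that is reshaped after every observation, and doubts that the earlier approach could close the gap. This raises a quantitative question: *how often must the sampling directions adapt, and what does each adaptation buy?*

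We answer it up to absolute constants, in the parameter ranges of Tables 1 and 2. A $B$-stage algorithm may plan its directions $B$ times, at moments of its own choice, and is otherwise fully adaptive. In the convex problem, with $d$ large and $T\ge d\log^4d$, the answer has three consequences.

- With a fixed sampling distribution, no estimator or update rule improves on $\sqrt{dT\log d}$.
- Regret $\mathcal O(\sqrt{dT})$ requires $\Omega(\log d)$ stages, and this many suffice however long the horizon is.
- More stages do not improve Shao's rate.

*Table 1. Bandit convex optimisation. Our lower bound assumes large $d$ and $T\ge d\log^4d$.*

| | Stages | Regret |
|---|---|---|
| Duchi et al. (2015) | any | $\Omega(\sqrt{dT/\log d})$ |
| Akhavan et al. (2022) | $1$ | $\mathcal O(\sqrt{dT\log d})$ |
| Shao (2024) | $T$ | $\mathcal O(\sqrt{dT})$ |
| Theorem 1 | $B$ | $\Theta(\sqrt{dT(1+B^{-1}\log d)})$ |

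*Table 2. Nonconvex optimisation with initial gap $m\delta\epsilon$. Our lower bound assumes large $d$, $C\le m\le d^{1/10}$ and $\epsilon\le cL/\log^2d$.*

| | Stages | Rounds |
|---|---|---|
| Shao (2024) | one per round | $\mathcal O(mdL^2\epsilon^{-2})$ |
| Theorem 2 | $B$ | $\Theta\big(mdL^2\epsilon^{-2}(1+\frac{\log d}{1+B/m})\big)$ |

A logarithmic gap between adaptive and non-adaptive measurements is familiar from sparse sensing (Haupt et al., 2011; Arias-Castro et al., 2013). In best-arm identification, $\mathcal O(\log^*d)$ stages close it, where $\log^*$ is the iterated logarithm (Agarwal et al., 2017; Jin et al., 2019). That many stages therefore suffice to minimise a stochastic *linear* function over the cross-polytope at the optimal rate, with constant probability. Our lower bound concerns the same task for *convex* functions and gives a much larger answer.

For nonconvex objectives in Euclidean space, lower bounds of order $d\delta^{-1}\epsilon^{-3}$ were recently proved by Zhang et al. (2026) on a ball, and by Xia & Yuan (2026) on the whole space, under restrictions on the parameters. They have the order of the upper bound of Kornowski & Shamir (2023). They do not address limited adaptivity, and transferring them to our geometry by norm inequalities loses the factor $d$.

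The main difficulty is that adaptive locations can imitate adaptive directions. Classical hard functions reveal their hidden coordinates one at a time (Nemirovski & Yudin, 1983; Carmon et al., 2020). In such a chain, the derivative along a known coordinate depends on the next hidden one. An algorithm can thus test candidates by moving its base point while keeping its direction. We prevent this by replacing each hidden coordinate with the *minimum of a hidden pair*, so that such a test must guess two coordinates at once. For the upper bound, we take one mirror descent (MD) step per stage and add a betting correction that compensates for the stale ellipsoid.

Section 2 fixes the model. Sections 3 and 4 treat convex and nonconvex objectives, and Section 5 discusses limitations. The auxiliary results are proved in Appendix A.

## 2. Preliminary

We write $B_1(x,r)$ for the closed $\ell_1$-ball, $x^\pm$ for the coordinatewise positive and negative parts of $x$, and $\mathcal B_\phi$ for the Bregman divergence of $\phi$. Lipschitz constants refer to $\|\cdot\|_1$ unless stated otherwise. The letters $c,C,d_0$ denote positive absolute constants, and
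$$\kappa(B)=1+\frac{\log d}{B}.$$

Losses are defined on $\mathbb R^d$. In round $t$, a possibly randomised algorithm queries $x_t',x_t''$ and sees $f_t(x_t')$ and $f_t(x_t'')$. Its queries lie in a bounded set, which can be arbitrarily large and may depend on the algorithm and the problem parameters.

**Definition 1.** *A $B$-stage algorithm divides its rounds into at most $B$ consecutive stages. At the start of a stage, it uses its history and random seed to list a nonzero vector for every remaining round. Throughout the stage, $x_t'-x_t''$ is a scalar multiple of the vector listed for round $t$.*

The scalar, the location of the pair and the decision to start a new stage may depend on the whole past. Allowing one stage per round imposes no restriction.

Let $\partial F$ be the Clarke subdifferential. We use Shao's version of Goldstein stationarity.

**Definition 2.** *Let $\partial_\delta F(x)=\operatorname{conv}\bigcup_{y\in B_1(x,\delta)}\partial F(y)$ and $\|\nabla F(x)\|_\delta=\min\{\|g\|_\infty:g\in\partial_\delta F(x)\}$. The point $x$ is $(\delta,\epsilon)$-stationary if $\|\nabla F(x)\|_\delta\le\epsilon$.*

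## 3. Bandit Convex Optimisation

The player chooses $x_t$ in a nonempty closed convex set $\mathcal K\subseteq B_1(0,D)$ before receiving the feedback of round $t$. The convex $L$-Lipschitz losses are fixed in advance. The regret is $\max_{x\in\mathcal K}\mathbb E\sum_{t=1}^T(f_t(x_t)-f_t(x))$. By rescaling, we describe the algorithm for $D=L=1$.

**Exploration.** We use the ellipsoidal estimator. Take positive weights with $\sum_iw_i\le2$, set $\Lambda=\operatorname{diag}(\sqrt{w_i})$, and draw $u$ uniformly from the unit $\ell_1$-sphere. The estimate at $x$ is
$$s=\frac d{2\gamma}\big(f(x+\gamma\Lambda u)-f(x-\gamma\Lambda u)\big),\qquad g=s\,\Lambda^{-1}\operatorname{sgn}(u).\tag{1}$$
Let $f_{\gamma,\Lambda}(x)$ be the average of $f$ over $x+\gamma\Lambda B_1(0,1)$.

**Lemma 1** (Shao, 2024, Lemma 1, with the constant from Akhavan et al., 2022, Remark 1). *If $d\ge3$ and $f$ is $L$-Lipschitz, then $f_{\gamma,\Lambda}$ is differentiable and*
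$$|f_{\gamma,\Lambda}-f|\le\sqrt2\gamma L,\qquad\mathbb Eg=\nabla f_{\gamma,\Lambda}(x),\qquad\mathbb Es^2\le144L^2.$$

While $w$ is unchanged, the directions $\Lambda u$ can be drawn in advance, so these rounds form one stage.

**Exploitation.** Let $\phi(x)=\sum_i\psi(x_i)$ be Shao's symmetric Tsallis entropy, where
$$\psi(y)=2\sqrt d\,|y|-4\sqrt{|y|+1/d}+4/\sqrt d,\qquad\psi''(y)=(|y|+1/d)^{-3/2}.$$
Algorithm 1 updates an anchor $\bar x$ by MD once per stage. Within a stage, it adds a gradient step and two exponential bets to each coordinate. The gradient step pays for small movements of the anchor, and the bets pay for large ones. Betting and the treatment of the constraint follow Cutkosky & Orabona (2018). The truncation is in the spirit of Catoni (2012).

**Algorithm 1: Staged Mirror Descent**

Set $\tau=\lceil T/B\rceil$, $A=B+\log d$, $\eta=\sqrt{A/\tau}$, $\alpha=6\sqrt{A\tau}$ and $\bar x=\arg\min_{\mathcal K}\phi$. Repeat the following for each stage of $\tau$ rounds (the last may be shorter).

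1. Set $w_i=|\bar x_i|+1/d$, $U_i=0$ and $W_i^\pm=1$ for all $i$.
2. In each round $t$ of the stage:
   - Set $p_{t,i}=\bar x_i-w_i\big(2U_i/\alpha+e^{-\eta^2}(W_i^+-W_i^-)\big)$.
   - Play a point $x_t\in\mathcal K$ nearest to $p_t$ in $\|\cdot\|_1$. Take a subgradient $q_t$ of the $\ell_1$-distance to $\mathcal K$ at $p_t$.
   - Obtain an estimate $g_t$ with weights $w$, and set $h_{t,i}=\sqrt{w_i}\,(g_{t,i}+q_{t,i})/14$.
   - Update $U_i\leftarrow U_i+h_{t,i}$ and $W_i^\pm\leftarrow W_i^\pm\exp(\min\{\pm\eta h_{t,i},1\}-\eta^2)$.
3. Update $\bar x\leftarrow\arg\min_{x\in\mathcal K}\sum_iU_ix_i/\sqrt{w_i}+\alpha\mathcal B_\phi(x,\bar x)$.

**Lemma 2.** *Let $B\le T$, and let $\mathbb E_t$ denote expectation given the history before round $t$. Suppose that $\sqrt{w_i}|g_{t,i}|\le|s_t|$ for all $i$, that $\mathbb E_ts_t^2\le144$, and that $\bar g_t=\mathbb E_tg_t$ satisfies $\|\bar g_t\|_\infty\le1$. Then, for every fixed $x\in\mathcal K$,*
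$$\mathbb E\sum_{t=1}^T\langle\bar g_t,x_t-x\rangle\le360\sqrt{dT\kappa(B)}.$$

**Hard instances.** Both lower bounds use the following variant of a zero-chain (Carmon et al., 2020).

**Definition 3.** *Let $n\ge2$ be even and $H,\rho\ge1$. A continuously differentiable function $G(z_0,\dots,z_n)$ on $[0,\infty)^{n+1}$ is an $(n,H,\rho)$-chain if:*

*a) $|\partial_lG|\le1$ for all $l$, and $\nabla G$ is $H$-Lipschitz w.r.t. $\|\cdot\|_2$;*

*b) whenever $j\ge1$ and $z_j=\dots=z_n=0$, we have $\partial_lG(z)=0$ for all $l>j$;*

*c) on $\{z_0\ge\rho\}$, the function $G$ depends only on $z_0$.*

For disjoint two-element sets $S=(S_1,\dots,S_n)$ in $\{1,\dots,d\}$, define
$$z_0(x)=(\|x^+\|_1-1)^+,\qquad z_l(x)=\min_{i\in S_l}x_i^+,\qquad F_S(x)=G(z(x))+\|x^-\|_1.$$
The function $F_S$ is $2$-Lipschitz. For $0<a\le1$, consider i.i.d. losses
$$f(x)=aF_S(x)+\xi_0z_0(x)+\sum_{i=1}^d\xi_ix_i+\zeta.\tag{2}$$
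Here $\xi_0,\dots,\xi_d$ have density $\cos^2(\pi y/2)$ on $[-1,1]$, the offset $\zeta$ is uniform on a symmetric interval, and all are independent. The losses are $4$-Lipschitz and have mean $aF_S$.

Call $x$ *unfinished* if either $z_0(x)>\rho$, or $z_l(x)\le d^{-1/2}$ for all $l>n/2$.

**Proposition 1.** *There are absolute constants $d_0$ and $c_0\in(0,1/8]$ with the following property. Let $d\ge d_0$, and let $G$ be an $(n,H,\rho)$-chain with $nH\rho\le d^{1/4}$. Consider a $B$-stage algorithm with $T$ rounds, and suppose that either*

*(i) $a\le1$ and $T\le c_0nd/a^2$, or*

*(ii) $a\le1/\log d$, $B\le n/8$ and $T\le c_0nd\log d/a^2$.*

*Then, for some $S$ and some range of $\zeta$, its output on the losses (2) is unfinished with probability at least $1/2$.*

For convex objectives we use a smoothed version of the maximum function of Nemirovski & Yudin (1983).

**Lemma 3.** *For even $n$ with $2\le n\le\sqrt d/16$, there is an $(n,8n^2,1)$-chain for which every $F_S$ is convex. Moreover, the standard simplex contains a point $x_S^*$ such that $F_S(x)-F_S(x_S^*)\ge1/(4n)$ for all unfinished $x\in B_1(0,1)$.*

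**Theorem 1.** *a) For all $d\ge3$, $T,B\ge1$ and $\mathcal K$ as above, some $B$-stage algorithm has regret at most $CLD\sqrt{dT\kappa(B)}$.*

*b) Let $d\ge d_0$ and $T\ge d\log^4d$, and let $\mathcal K$ be $B_1(0,D)$ or its nonnegative facet. For every $B$-stage algorithm with output $\hat x\in\mathcal K$, there are i.i.d. convex $L$-Lipschitz losses with mean $F$ such that*
$$\Pr\Big(F(\hat x)-\min_{\mathcal K}F\ge cLD\sqrt{d\kappa(B)/T}\Big)\ge\frac12.$$
*Consequently, the minimax regret of $B$-stage algorithms is $\Theta(LD\sqrt{dT\kappa(B)})$. If $B\ge\log d$, it suffices to assume $T\ge d$.*

*Proof.* a) Take $D=L=1$ and first suppose $B\le T$. Run Algorithm 1 with the estimate (1) at $x_t$ and $\gamma=T^{-1/2}$. Lemma 1 and convexity of the smoothed loss give
$$f_t(x_t)-f_t(x)\le\langle\bar g_t,x_t-x\rangle+2\sqrt2\gamma,$$
so Lemma 2 proves the claim. If $B>T>d$, use $T$ stages and note that $\kappa(T)\le2$. If $T\le d$, the trivial bound $2T$ suffices.

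b) By rescaling, take $D=1$ and $L=5$. Use the chain of Lemma 3 and add the known function $z_0(x)$ to (2). This gives the algorithm no additional information. The resulting losses are $5$-Lipschitz, and they are convex because $1+\xi_0\ge0$. Their mean on $\mathcal K$ is $aF_S$. Whenever Proposition 1 applies, the error is thus at least $a/(4n)$ with probability at least $1/2$.

If $B\ge\log d$, apply case (i) with $n=2$ and $a^2=2c_0d/T\le1$. The error is at least $c\sqrt{d/T}$, and $\kappa(B)\le2$.

If $B<\log d$, apply case (ii) with $n=8B$ and $a^2=c_0nd\log d/T\le\log^{-2}d$. The error is at least $c\sqrt{d\log d/(BT)}$, and $\kappa(B)\le2\log d/B$.

In both cases, $nH\rho=8n^3\le d^{1/4}$ for large $d$. For the regret bound, take $\hat x=T^{-1}\sum_tx_t$, use convexity of $F$, and fix a realisation of the losses by averaging. □

## 4. Nonconvex Optimisation

We now seek a stationary point of $F(x)=\mathbb E_\xi f(x;\xi)$ on $\mathbb R^d$. Each round uses a fresh sample $\xi$, shared by its two queries.

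**Assumption 1.** *Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz, $\mathbb EL(\xi)^2\le L^2$, and $F(0)-\inf F\le R$.*

Put
$$m=\frac R{\delta\epsilon},\qquad\omega=1+\frac{\log d}{1+B/m}.$$
Up to constants, $m$ is the number of descent steps of length $\delta$ that the gap allows. The next chain places about $k$ links in each such step. We will choose $k$ so that the links outnumber the stages.

**Lemma 4.** *Let $k\ge1$ be an integer and $n$ a positive multiple of $2k$. There is an $(n,H_0,2560k^2n)$-chain, with $H_0$ absolute, such that for every $S$ we have $F_S(0)-\inf F_S\le2n$ and*
$$\|\nabla F_S(x)\|_{k^2/8}\ge\frac1{128k}\quad\text{at every unfinished }x.$$

The upper bound uses the online-to-nonconvex conversion of Cutkosky et al. (2023). We state it for $L=1$.

**Algorithm 2: Staged Nonsmooth Optimisation**

Set $M=\lceil4m\rceil$, $B'=\max\{1,\min\{\lfloor B/M\rfloor,\lceil\log d\rceil\}\}$, $T=\lceil1440^2d\kappa(B')/\epsilon^2\rceil$, $\Delta=\delta/(2T)$ and $\gamma=\delta\epsilon/(24T)$.

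1. Perform $M$ runs. The first starts at $y_1=0$, and each later run starts where the preceding one ended.
2. In each run, restart Algorithm 1 on $B_1(0,1)$ with $T$ rounds and $B'$ stages. When it plays $x_t$, set $y_{t+1}=y_t+\Delta x_t$. Give it the estimate (1) of $f(\cdot;\xi_t)$ at a uniformly random point of the segment $[y_t,y_{t+1}]$.
3. Output the starting point of a uniformly random run.

**Theorem 2.** *a) If $d\ge3$, $m\ge1$ and $\epsilon\le L$, then some $B$-stage algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|_\delta\le\epsilon$ under Assumption 1 within $C\omega mdL^2/\epsilon^2$ rounds.*

*b) If $d\ge d_0$, $2^{14}\le m\le d^{1/10}$ and $\epsilon\le cL/\log^2d$, then every $B$-stage algorithm with this guarantee needs at least $c\,\omega mdL^2/\epsilon^2$ rounds. This holds even when every sample is $L$-Lipschitz. If $B\ge m\log d$, it suffices to assume $\epsilon\le cL$.*

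*Proof.* a) Take $L=1$. If $B\ge M$, Algorithm 2 has at most $MB'\le B$ stages. Otherwise $B'=1$ and every round uses $w_i=1/d$, so the whole algorithm has one stage.

Condition on the history at the start of a run. The set $\partial_\delta F(y_1)$ is compact and convex. By the minimax theorem, there is $v\in B_1(0,1)$ with
$$\langle g,v\rangle\le-\|\nabla F(y_1)\|_\delta\quad\text{for all }g\in\partial_\delta F(y_1).$$
The vector $\bar g_t$ is the average of $\nabla F_{\gamma,\Lambda}$ over $[y_t,y_{t+1}]$. It is therefore an average of gradients of $F$ at points within $\delta/2+\sqrt2\gamma\le\delta$ of $y_1$, and so it lies in $\partial_\delta F(y_1)$. Lemma 1 also gives
$$F(y_{t+1})-F(y_t)\le\Delta\langle\bar g_t,x_t\rangle+3\gamma.$$
Summing and applying Lemma 2 with comparator $v$, we obtain
$$\mathbb E[F(y_{T+1})-F(y_1)]\le-\frac\delta2\|\nabla F(y_1)\|_\delta+180\delta\sqrt{\frac{d\kappa(B')}T}+\frac{\delta\epsilon}8\le-\frac\delta2\|\nabla F(y_1)\|_\delta+\frac{\delta\epsilon}4.$$
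Summing over the runs yields $\mathbb E\|\nabla F(\hat x)\|_\delta\le2R/(\delta M)+\epsilon/2\le\epsilon$. Either $B'=\lceil\log d\rceil$ or $B'\ge(1+B/m)/15$. Hence $\kappa(B')\le15\omega$, and $MT$ has the claimed order.

b) Given $k$, apply Lemma 4 with
$$n=2k\lfloor m/2^{14}\rfloor\ge km/2^{14},\qquad a=2560k\epsilon/L.$$
Rescale the losses (2) to $(Lr/5)f(x/r)$, where $r=8\delta/k^2$. When $a\le1$, they are $L$-Lipschitz. Their mean has gap at most $2nLra/5=2^{13}\delta\epsilon n/k\le R$. If $x/r$ is unfinished, then $\|\nabla F(x)\|_\delta\ge La/(640k)=4\epsilon$. The guarantee therefore fails whenever Proposition 1 applies.

With $k=1$ and $\epsilon\le L/2560$, case (i) shows that more than $c_0nd/a^2\ge cmdL^2/\epsilon^2$ rounds are needed. This settles $B\ge m\log d$, where $\omega\le2$.

If $B<m\log d$, also take $k=\lceil2^{17}B/m\rceil\le2^{17}(1+B/m)$. Then $n\ge8B$, and $a\le1/\log d$ by the assumption on $\epsilon$. Case (ii) gives the lower bound
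$$\frac{c_0nd\log d}{a^2}\ge c\,\frac{mdL^2}{\epsilon^2}\cdot\frac{\log d}{1+B/m}.$$
For both choices of $k$, we have $nH\rho\le Cm^2\log^4d\le d^{1/4}$ when $d$ is large. The larger of the two bounds proves the claim. □

Part a) does not rely on Theorem 2 of Shao (2024). The variance bound in that proof conditions on a maximising coordinate that depends on the noise, a step we could not justify. Fixing $v$ at the start of each run avoids this step and confirms the rate stated there.

## 5. Conclusion

In the ranges studied, the logarithmic gain from ellipsoidal sampling cannot be obtained with a fixed distribution and cannot be increased. Its full value requires $\Theta(\log d)$ stages in the convex problem and $\Theta(m\log d)$ stages in the nonconvex one.

We have not optimised the constants, and $d_0$ is very large. Our lower bounds leave open the exact trade-off for $d\le T<d\log^4d$, and they make no claim for $m>d^{1/10}$. They also use the fact that each sample is evaluated only twice.

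## A. Missing Proofs

### A.1. Proof of Lemma 2

Put $\hat g_t=(g_t+q_t)/14$. The subgradient inequality gives $\|p_t-x_t\|_1\le\langle q_t,p_t-x\rangle$. Since $\|\bar g_t\|_\infty\le1$,
$$\langle\bar g_t,x_t-x\rangle\le\langle\bar g_t+q_t,p_t-x\rangle=14\,\mathbb E_t\langle\hat g_t,p_t-x\rangle.\tag{3}$$
As $\|q_t\|_\infty\le1$, we have $|h_{t,i}|\le r_t:=(|s_t|+\sqrt2)/14$, and $\mathbb E_tr_t^2\le1$.

Fix a stage and condition on the history at its start. Sums over $t$ below run over this stage, and $U_i,W_i^\pm$ denote final values. Let $\bar x'$ be the next anchor and $\Delta_i=|\bar x_i'-\bar x_i|$.

**The corrections.** The inequality $e^{\min\{y,1\}}\le1+y+y^2$ holds for all real $y$. Hence the conditional mean of the factor multiplying $W_i^\pm$ in round $t$ is at most $1\pm\eta e^{-\eta^2}\mathbb E_th_{t,i}$. Also, $2\sum_th_{t,i}\sum_{t'<t}h_{t',i}=U_i^2-\sum_th_{t,i}^2$. Telescoping gives
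$$\mathbb E\sum_t\langle\hat g_t,p_t-\bar x\rangle\le\sum_i\sqrt{w_i}\;\mathbb E\Big[\frac{\tau-U_i^2}\alpha+\frac{2-W_i^+-W_i^-}\eta\Big].\tag{4}$$

**The truncation.** Let $X=\sum_t(\eta r_t-1)^+$ and $Y=(X-A)^+$. Each summand of $X$ has conditional mean at most $\eta^2/4$ and conditional second moment at most $\eta^2$. Since $\eta^2\tau=A$, we have $X\le A/4+N$ for a martingale sum $N$ with $\mathbb EN^2\le A$. Thus $Y\le(N-3A/4)^+\le N^2/(3A)$, and $\mathbb EY\le1$. The update of the bets gives, pathwise,
$$W_i^++W_i^-\ge e^{\eta|U_i|-X-A}\ge e^{\eta|U_i|-Y-2A}.\tag{5}$$

**The anchor.** The optimality condition of the MD step gives
$$\sum_t\langle\hat g_t,\bar x-x\rangle\le\alpha\mathcal B_\phi(x,\bar x)-\alpha\mathcal B_\phi(x,\bar x')+\sum_i\Big[\frac{|U_i|\Delta_i}{\sqrt{w_i}}-\alpha\mathcal B_\psi(\bar x_i',\bar x_i)\Big].\tag{6}$$
Replace $|U_i|$ by $\tilde U_i=(|U_i|-Y/\eta)^+$. This costs at most $2\sqrt d\,Y/\eta$ in total, since $w_i\ge1/d$ and $\sum_i\Delta_i\le2$. We bound each resulting bracket in two cases.

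Suppose $\tilde U_i\le\alpha$, and put $y=\sqrt{1+\Delta_i/w_i}-1$. Integrating $\psi''(\bar x_i+b)\ge(w_i+|b|)^{-3/2}$ twice gives $\mathcal B_\psi(\bar x_i',\bar x_i)\ge2\sqrt{w_i}\,y^2$. The bracket is then at most
$$\sqrt{w_i}\big(\tilde U_i(2y+y^2)-2\alpha y^2\big)\le\sqrt{w_i}\,(2\tilde U_iy-\alpha y^2)\le\sqrt{w_i}\,U_i^2/\alpha.$$

Otherwise $Z=\eta\tilde U_i>6A$, so $2Z\le e^{Z/2}$ and $d\le e^A\le e^{Z/2-2A}$. By (5), the bracket is at most
$$\frac{2\tilde U_i}{\sqrt{w_i}}\le\frac{\sqrt{w_i}}\eta\,2dZ\le\frac{\sqrt{w_i}}\eta e^{Z-2A}\le\frac{\sqrt{w_i}}\eta(W_i^++W_i^-).$$

Both bounds are cancelled by the negative terms in (4). Using $\sum_i\sqrt{w_i}\le\sqrt{2d}$, we obtain
$$\mathbb E\sum_t\langle\hat g_t,p_t-x\rangle\le\alpha\,\mathbb E[\mathcal B_\phi(x,\bar x)-\mathcal B_\phi(x,\bar x')]+6\sqrt{d\tau/A}.$$
There are at most $B\le A$ stages, and the initial divergence is at most $\phi(x)\le2\sqrt d$. The sum over all stages is therefore at most $18\sqrt{dA\tau}$. Inequality (3) and $A\tau\le2T\kappa(B)$ finish the proof. □

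### A.2. Proof of Proposition 1

Bounded noise keeps the Lipschitz constant free of logarithms, but its shifts have infinite relative entropy. The first lemma avoids this by wrapping the noise around its support.

**Lemma 5.** *Let $Q$ and $P$ be the laws of finite sequences of observations $b_t+\langle\xi_t,v_t\rangle$ and $b_t+\mu_t+\langle\xi_t,v_t\rangle$, respectively. The $\xi_t$ are independent copies of $(\xi_0,\dots,\xi_d)$. The numbers $b_t,\mu_t$ and the Euclidean unit vectors $v_t$ are given functions of the earlier observations. Suppose that $\sum_t\mu_t^2\le V$ on an event $E$.*

*a) If $V\le1$, then $P(E)\ge Q(E)-3\sqrt V$.*

*b) If $\max_t|\mu_t|\le\bar\mu\le1$ on $E$, and $Q(E^c)\le q<1$, then $P(E^c)\le\bar\mu V+(5V+\log2)/\log(1/q)$.*

*Proof.* In a), take $\bar\mu=\sqrt V$. Replace $\mu_t$ by zero from the first round in which the bound $V$ or the bound $\bar\mu$ would be exceeded. This does not change $P(E)$, so we may assume that both bounds always hold.

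Under $P$, the observation is $b_t+\langle\xi_t+\mu_tv_t,v_t\rangle$. Define $\tilde P$ by reducing each coordinate of $\xi_t+\mu_tv_t$ modulo $2$ into $[-1,1]$. A coordinate shifted by $h$ is affected with probability $\int_0^{|h|}\sin^2(\pi y/2)\,dy\le|h|^3$. Thus the total variation distance between $P$ and $\tilde P$ is at most $\bar\mu V$.

Let $\varphi(y)=(1+\cos\pi y)/2$ be the periodic extension of the noise density. The relative entropy of a wrapped coordinate from an unshifted one is
$$\int_{-1}^1(\varphi(y)-\varphi(y-h))\log\varphi(y)\,dy=\frac{1-\cos\pi h}2\int_{-1}^1\cos(\pi y)\log\varphi(y)\,dy=1-\cos\pi h\le5h^2.$$
The first equality uses evenness of $\varphi$, and the second uses integration by parts. Data processing and the chain rule give $\mathrm{KL}(\tilde P\|Q)\le5V$. Pinsker's inequality proves a). The inequality $\mathrm{KL}(\tilde P\|Q)\ge\tilde P(E^c)\log(1/q)-\log2$ proves b). □

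Next we bound the signal in one pair of queries $x'\ne x''$. Let $\Pi_jz=(z_0,\dots,z_j,0,\dots,0)$ and
$$F_j(x)=G(\Pi_jz(x))+\|x^-\|_1.$$
This function involves only $S_1,\dots,S_j$. Define
$$\sigma^2=\|x'-x''\|_2^2+(z_0(x')-z_0(x''))^2,\qquad u=\frac{x'-x''}{\|x'-x''\|_2},\qquad\mathsf DF=\frac{F(x')-F(x'')}\sigma.$$
With $z^s=sz(x')+(1-s)z(x'')$, the *exposure* of $S_l$ is
$$e_l=\int_0^1(z_l^s)^2\,\mathbf 1\{z_0^s\le\rho\}\,ds.$$

**Lemma 6.** *For $1\le j\le n$,*
$$(\mathsf DF_j-\mathsf DF_{j-1})^2\le2\sum_{i\in S_j}u_i^2+2H^2e_j,\tag{7}$$
$$(\mathsf DF_S-\mathsf DF_j)^2\le2H^2\sum_{l\ge j}e_l.\tag{8}$$
*If $d$ is large, the queries are fixed, and $S_l$ is a uniform pair from a set of at least $d-2d^{1/4}$ coordinates, then $\mathbb Ee_l\le5\rho^2/d^2$. The same bound holds for $\mathbb E[z_l(x)^2\mathbf 1\{z_0(x)\le\rho\}]$ at any fixed $x$.*

*Proof.* We have $(z_l(x')-z_l(x''))^2\le\sum_{i\in S_l}(x_i'-x_i'')^2$ for $l\ge1$. The pairs are disjoint, so $\|z(x')-z(x'')\|_2\le\sigma$. We integrate gradients along $z^s$. Both functions considered below vanish on $\{z_0\ge\rho\}$.

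For $G(\Pi_jz)-G(\Pi_{j-1}z)$, the gradient components with index below $j$ have Euclidean norm at most $Hz_j$. Component $j$ has magnitude at most $1$, and the others vanish. Cauchy–Schwarz gives (7).

For $G(z)-G(\Pi_jz)$, the components with index at most $j$ have squared norm at most $H^2\sum_{l>j}z_l^2$. By Definition 3b), each component $l>j$ equals $\partial_lG(z)-\partial_lG(\Pi_{j-1}z)$. These components have squared norm at most $H^2\sum_{l\ge j}z_l^2$, which gives (8).

Finally, put $y=s(x')^++(1-s)(x'')^+$. If $S_l=\{i,i'\}$, then $(z_l^s)^2\le y_iy_{i'}$. If $z_0^s\le\rho$, then $\|y\|_1\le\rho+1\le2\rho$. The average of $y_iy_{i'}$ over pairs from $d'$ coordinates is therefore at most $4\rho^2/(d'(d'-1))\le5\rho^2/d^2$. For a single point, take $y=x^+$. □

*Proof of Proposition 1.* Draw $S$ uniformly at random. Throughout, $d$ is sufficiently large, and $o(1)$ is uniform in all other parameters.

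**Reduction to differences.** The queries are bounded, so $|f(x)-\zeta|$ is bounded uniformly over the queries, $S$ and $\xi$. Take the range of $\zeta$ large enough. Up to total variation $1/100$ over all rounds, the feedback is then equivalent to the difference of the two values together with an independent random number. Absorb these numbers into the algorithm's seed, and fix the seed.

After division by $\sigma$, an observation is $a\,\mathsf DF_S+\langle\xi,v\rangle$ for a unit vector $v$ determined by the queries. A round with $x'=x''$ carries no information, and we assign it zero shift and zero exposure.

**A hybrid process.** We release the hidden pairs one at a time. Processes that suppress the unreached part of a chain are also used by Zhang et al. (2026) and Xia & Yuan (2026).

Let $\lambda=1$ in case (i) and $\lambda=\log d$ in case (ii). Set
$$\beta=\frac1{400},\quad c_0=\frac{\beta^3}8,\quad\tau=\Big\lceil\frac{\beta^3\lambda d}{a^2}\Big\rceil,\quad\vartheta=\frac{d^{-1/10}}n,\quad J=\frac n2.$$
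The process passes through epochs $j=1,\dots,J$. In epoch $j$, it answers with $F_j$ in place of $F_S$. Before answering a round, it closes the current epoch if one of the following conditions holds, checked in this order.

1. The epoch has already answered $\tau$ rounds.
2. We are in case (ii), the epoch has answered at least one round, and the pending round starts a new stage.
3. The sum of $a^2H^2e_j$ over the epoch's answered rounds and the pending round exceeds $\vartheta$.

The pending round then passes to the next epoch, where the checks are repeated. If epoch $J$ closes, the process continues to answer with $F_J$. Until epoch $j$ closes, the process does not use $S_{j+1},\dots,S_n$.

**One epoch.** We claim that, given the history at its start and $S_1,\dots,S_{j-1}$, epoch $j$ closes by rule 3 with probability at most $1/20$.

Under this conditioning, $S_j$ is a uniform pair from the $d'=d-2(j-1)$ unused coordinates. Consider the continuation that ignores rule 3 and stops by rule 1, rule 2 or the end of the horizon. Let $P_{S_j}$ be its law with answers from $F_j$, and $Q$ its law with answers from $F_{j-1}$. The law $Q$ does not depend on $S_j$.

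Put $V=\beta^2\lambda$ and define the events
$$E_1=\Big\{a^2H^2\sum_te_{j,t}\le\vartheta\Big\},\qquad E_2=\Big\{2a^2\sum_t\sum_{i\in S_j}u_{t,i}^2\le V/2\Big\}.$$
The probability of closing by rule 3 is the average of $P_{S_j}(E_1^c)$ over $S_j$. By (7), the shifts $\mu_t=a(\mathsf DF_j-\mathsf DF_{j-1})$ satisfy $\sum_t\mu_t^2\le V/2+2\vartheta\le V$ on $E_1\cap E_2$. Markov's inequality, Lemma 6 and $nH\rho\le d^{1/4}$ give
$$\mathbb E_{S_j}Q(E_1^c)\le\frac{5a^2\tau H^2\rho^2}{d^2\vartheta}\le d^{-1/3},\qquad\mathbb E_{S_j}Q(E_2^c)\le\frac{8a^2\tau}{d'V}\le16\beta.\tag{9}$$

In case (i), Lemma 5a) applied to $E_1\cap E_2$ bounds the required probability by $d^{-1/3}+16\beta+3\beta\le20\beta$.

In case (ii), rule 2 ensures that all rounds of the continuation lie in one stage. Their directions are therefore fixed, up to sign, by the conditioning. Apply the second calculation in (9) to the next $\tau$ listed directions, or to all remaining ones if there are fewer. It shows that $E_2$ holds on every path, except for a fraction $16\beta$ of the pairs $S_j$. The first bound in (9) gives $Q(E_1^c)\le d^{-1/4}$, except for a fraction $d^{-1/12}$.

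On $E_1$, we also have $\mu_t^2\le2a^2+2\vartheta\le4/\log^2d$. For each non-exceptional pair, Lemma 5b) now gives
$$P_{S_j}(E_1^c)\le2\beta^2+\frac{5\beta^2\log d+\log2}{\frac14\log d}=22\beta^2+o(1).$$
Adding the exceptional fractions again gives at most $20\beta=1/20$. This proves the claim.

**Counting epochs.** At most $T/\tau\le J/4$ epochs close by rule 1. Closures by rule 2 occur at distinct stage boundaries, so there are at most $B\le J/4$ of them in case (ii), and none in case (i). For epoch $J$ to close, at least $J/2$ epochs must therefore close by rule 3. Their expected number is at most $J/20$. Hence epoch $J$ closes with probability at most $1/10$.

**Return to the true process.** Let $j(t)$ be the index used to answer round $t$, and put $\mu_t=a(\mathsf DF_S-\mathsf DF_{j(t)})$. If epoch $J$ does not close, then (8) and rule 3 give
$$\sum_t\mu_t^2\le2n\vartheta+2a^2H^2\sum_t\sum_{l>j(t)}e_{l,t}.$$
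The event $j(t)=j$, and the queries of round $t$ on that event, are determined by $S_1,\dots,S_j$ and the noise. By Lemma 6, the last term has expectation at most
$$10a^2TnH^2\rho^2/d^2\le10d^{-1/2}\log d.$$
It thus exceeds $d^{-1/10}$ with probability $o(1)$.

The hybrid output does not use any $S_l$ with $l>J$. By Lemma 6 and Markov's inequality, it fails to be unfinished with probability at most $5n\rho^2/d=o(1)$.

Let $E$ be the event that the output is unfinished and $\sum_t\mu_t^2\le3d^{-1/10}$. Its hybrid probability, averaged over $S$, is at least $9/10-o(1)$. For fixed $S$, the index $j(t)$ is a function of the earlier observations. Lemma 5a) therefore applies and shows that the true probability of $E$ is smaller by at most $o(1)$. Average over the seed and subtract the error $1/100$ from the first step. The result exceeds $1/2$, so some $S$ has the required property. □

### A.3. Proof of Lemma 3

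Put $\theta=1/(8n^2)$, $b_0(z)=z_0-1$ and $b_l(z)=-l\theta-z_l$ for $l\ge1$. Define
$$G(z)=\max_p\Big\{\langle p,b(z)\rangle-\frac\theta2\|p\|_2^2\Big\},$$
where $p$ ranges over the probability vectors indexed by $0,\dots,n$. The maximiser is the Euclidean projection of $b(z)/\theta$ onto this simplex, and $\nabla G=(p_0,-p_1,\dots,-p_n)$. This proves Definition 3a) with $H=1/\theta$.

The projection has the form $p_l=(b_l/\theta-\nu)^+$ for a scalar $\nu$. Hence $b_l\le b_j-\theta$ forces $p_l=0$, since otherwise $p_j>1$. This inequality holds for $l>j\ge1$ when $z_j=0$. It also holds for $l>j=0$ when $z_0\ge1$. Properties b) and c) follow, with $\rho=1$.

On the nonnegative orthant, each function $x\mapsto\langle p,b(z(x))\rangle$ is convex, with coordinatewise slopes in $[-1,1]$. So $G(z(x))$ is convex and $1$-Lipschitz there. For $y\ge0$, we have $\|x-y\|_1=\|x^-\|_1+\|x^+-y\|_1$. Therefore
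$$F_S(x)=\min_{y\ge0}\{G(z(y))+\|x-y\|_1\},$$
which is convex on $\mathbb R^d$.

Let $x_S^*$ equal $1/(2n)$ on $\bigcup_lS_l$ and zero elsewhere. Then $F_S(x_S^*)\le-1/(2n)$. An unfinished $x\in B_1(0,1)$ has $z_0(x)=0$, and hence $z_n(x)\le d^{-1/2}$. Taking $p_n=1$ gives
$$F_S(x)\ge-n\theta-d^{-1/2}-\theta/2\ge-\frac1{4n}.\qquad□$$

### A.4. Proof of Lemma 4

**Construction.** For $y\ge0$, define
$$\Psi(y)=1-((1-y)^+)^2,\quad\Phi(y)=\int_0^y\min\{1,(2-s)^+\}\,ds,\quad\Upsilon(y)=\int_0^y\min\{1,s,(3k+1-s)^+\}\,ds.$$
Write $\Psi_0=1$ and $\Psi_l=\Psi(z_l)$ for $l\ge1$, and put
$$\Gamma(z)=\sum_{l=1}^n\Big(\Psi_{l-1}\Phi(z_l)+\frac4k\Upsilon(z_l)\Big).$$
Then $0\le\Gamma\le14n$. With $z_{n+1}=0$,
$$\partial_l\Gamma=\Psi_{l-1}\Phi'(z_l)+\Psi'(z_l)\Phi(z_{l+1})+\frac4k\Upsilon'(z_l)\in[0,8].\tag{10}$$
All three terms are nonnegative, and they vanish when $z_l\ge4k$.

Let $\chi$ equal $1$ on $[0,1/2]$, $\cos^2(\pi(y-1/2))$ on $[1/2,1]$, and $0$ afterwards. With $\rho=2560k^2n$, set
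$$G(z)=\frac{z_0}{64k}-\frac18\chi(z_0/\rho)\Gamma(z).$$
We have $1/(64k)\le\partial_0G\le1$ and $-1\le\partial_lG\le0$ for $l\ge1$. The gradient of $\Gamma$ is continuous and piecewise polynomial, with a tridiagonal Jacobian whose entries are bounded by an absolute constant. Together with $\|\nabla\Gamma\|_2\le8\sqrt n\le\rho$ and $\Gamma\le\rho^2$, this shows that $\nabla G$ is $H_0$-Lipschitz for an absolute $H_0$.

Definition 3b) follows from (10) and $\Psi(0)=\Phi(0)=\Upsilon'(0)=0$. Definition 3c) follows from the choice of $\chi$. Finally, $F_S(0)=0$ and $F_S\ge-2n$.

**Non-stationarity.** Call $y$ *generic* if its coordinates are nonzero and distinct and $\|y^+\|_1\ne1$. The function $F_S$ is differentiable at generic points, and their complement is a null set. Such a set can be omitted when forming the Clarke subdifferential from limits of gradients (Clarke, 1990, Theorem 2.5.1). For an unfinished $x$, it therefore suffices to find $v\ne0$ with
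$$\langle\nabla F_S(y),v\rangle\le-\frac{\|v\|_1}{128k}\quad\text{for all generic }y\in B_1(x,k^2/4).\tag{11}$$
Let $r=\|x^+\|_1$.

*Case 1: $r\le\rho/4$.* Here $\chi=1$ throughout the ball. Split $1,\dots,n$ into consecutive blocks of size $k$. Call a block *high* if at least half of its indices have $z_l(x)>2k$. The last block is not high, because $x$ is unfinished. Let $I_2$ be the first block that is not high, and let $I_1$ be the preceding block, or empty if there is none. Let $v$ be the indicator vector of $\bigcup_{l\in I_1\cup I_2}S_l$, so that $\|v\|_1\le4k$.

At most $k/4$ indices $l\ge1$ satisfy $|z_l(y)-z_l(x)|\ge k$. Hence $I_1$, if nonempty, contains an index with $z_l(y)\ge1$. Also, at least $k/4$ indices of $I_2$ have $z_l(y)\le3k$. We claim that
$$\sum_{l\in I_1\cup I_2}\partial_l\Gamma(z(y))\ge1.$$
Suppose that some index of $I_2$ has $z_l(y)<1$. Moving backwards from it, we find $l\in I_1\cup I_2$ with $z_l(y)<1$ and $\Psi_{l-1}=1$. For this index, the first term of (10) equals $1$. Otherwise at least $k/4$ indices of $I_2$ have $z_l(y)\in[1,3k]$, and each contributes $4/k$ through the last term. This proves the claim.

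Now move from $y$ along $v$, and let $l\in I_1\cup I_2$. If both coordinates in $S_l$ are positive, then $z_l$ grows at unit rate and contributes $-\partial_l\Gamma/8$. Otherwise $z_l$ stays zero, and these coordinates decrease $\|y^-\|_1$ at rate at least $1\ge\partial_l\Gamma/8$. The term in $z_0$ contributes at most $4k/(64k)$. Thus $\langle\nabla F_S(y),v\rangle\le-1/8+1/16=-1/16$, which implies (11).

*Case 2: $r>\rho/4=640k^2n$.* Take $v=-x^+$. Since $\sum_{i:y_i<0}x_i^+\le k^2/4$, the quantity $z_0$ decreases at rate at least $r-k^2/4$, and $\|y^-\|_1$ increases at rate at most $k^2/4$.

An index $l\ge1$ contributes only if $0<z_l(y)<4k$. If $i\in S_l$ attains the minimum defining $z_l(y)$, this contribution is at most $x_i^+\le4k+|x_i-y_i|$. Consequently,
$$\langle\nabla F_S(y),v\rangle\le-\frac{r-k^2/4}{64k}+4kn+\frac{k^2}2\le-\frac r{64k}+5kn\le-\frac r{128k}.$$
Since $\|v\|_1=r$, this is (11). □
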